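# Optimal On-The-Fly Edge Removal for Random Walks on Online Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A third party that samples a social network by a random walk sees only the neighbor lists it queries. Zhou, Zhang, Gong and Das proposed to speed up the walk by ignoring edges, and gave a local test certifying that an edge lies in no cut of minimum conductance. The test applies only when each endpoint has at most one neighbor that the other lacks, and it does not bound the conductance of what remains.

We replace the test by a weight computed from the same two lists, and apply it to all edges at once. On every connected, non-complete graph, the inverse conductance and the relaxation time are then what they would be if volumes had shrunk and every cut had stayed intact, up to a factor $1+O(\epsilon)$ and an additive term depending only on $\epsilon$. The gain can be polynomial on graphs where the earlier test removes nothing. The rule is optimal: no equally safe rule using two neighbor lists beats it by more than an absolute constant on any graph. An extension with more local information handles communities that are far from being cliques.

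## I. Introduction

### A. Sampling Through a Restrictive Interface

A query to an online social network names a user and returns that user's neighbors. Aggregates are therefore commonly estimated by random walks. Dense communities slow these walks down, because almost every step stays inside a community. The walker can respond by following an *overlay*, in which some edges are ignored or used less often. It must choose those edges without seeing the rest of the network.

### B. Existing Removal Rules and Their Problems

Let $k_u,k_v$ be the degrees of adjacent nodes $u,v$, and let $t_{uv}$ count their common neighbors. The main theorem of Zhou et al. [1, Theorem 3] says that if

$$\lceil t_{uv}/2\rceil+1>\tfrac12\max\{k_u,k_v\},\tag{1}$$

then $uv$ is not *cross-cutting*: it lies in no cut of minimum conductance. The proof assumes that this cut is small compared with its sides. Their MTO-Sampler removes edges that pass the test.

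Call a neighbor of one endpoint *private* if it is neither equal nor adjacent to the other. Condition (1) fails as soon as an endpoint has two private neighbors, however many neighbors are shared. The theorem also concerns only one edge of the original graph. After a removal, another cut may become the bottleneck.

The later walk CNARW of Li et al. [2] uses the weight $1-t_{uv}/\min\{k_u,k_v\}$. It performs well in experiments, but we show that it can reduce conductance by an unbounded factor. We know of no earlier nontrivial rule based on two neighbor lists whose overlay has a worst-case conductance guarantee.

### C. Outline of Technical Results

For a small $\epsilon>0$, give each edge the weight

$$w_{uv}=\min\{1,J_{uv}/\epsilon\},\qquad J_{uv}=1-\frac{t_{uv}+2}{\max\{k_u,k_v\}+1}.\tag{2}$$

This thins an edge even when a constant fraction of its endpoints' neighbors are private. Our contributions are as follows.

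- **(Guarantee)** We determine the conductance and relaxation time of the whole overlay (Theorems 1 and 2). An unweighted subgraph achieves the analogous bounds (Corollary 1).
- **(Optimality)** Every equally safe rule keeps at least $1/17$ of our weight on every edge. On no graph is its conductance more than 45 times ours (Theorem 3).
- **(Extension)** Comparing $\ell$-step walks extends the speedup to arbitrary rapidly mixing communities (Theorem 4).

Like the conductance analysis in [1], our bounds concern steps on the overlay. We do not claim a bound on the number of distinct queries, and we report no experiments.

## II. Preliminaries

### A. Model of Online Social Networks

Throughout, $G=(V,E)$ is simple, connected and not complete, $n=|V|$, and $0<\epsilon\le1/42$. A query at $u$ returns $N(u)$. Put $N[u]=N(u)\cup\{u\}$ and $n_u=k_u+1$.

Let $Q$ be the transition matrix whose row $Q_u$ is uniform on $N[u]$. The *neighborhood distance* is the pseudometric

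$$J_{uv}=\|Q_u-Q_v\|_{TV}=1-\frac{|N[u]\cap N[v]|}{\max\{n_u,n_v\}}.$$

It agrees with (2) on edges and satisfies

$$|N[u]\setminus N[v]|\le J_{uv}n_u,\qquad n_v\ge(1-J_{uv})n_u.\tag{3}$$

Since $G$ is connected and not complete, every node has a neighbor at positive distance.

> **Running Example.** Following [1], we use the barbell: two $k$-cliques joined by one bridge.

### B. Performance Measures

An overlay $H$ is given by weights $w:E\to[0,1]$. Its walk moves from $u$ to $v$ with probability $w_{uv}/d_u$, where $d_u=\sum_{v\in N(u)}w_{uv}$.

Let $\partial S$ be the set of edges leaving $S$, and let $\mathcal E_w(f)=\sum_{uv\in E}w_{uv}(f_u-f_v)^2$. The weight of a set is the sum of the weights of its elements. For positive node weights $m$, define

$$\Phi(w,m)=\min_{\emptyset\ne S\subsetneq V}\frac{w(\partial S)}{\min\{m(S),m(\bar S)\}},\qquad
\tau(w,m)=\sup_{f\text{ nonconstant}}\frac{\min_c\sum_um_u(f_u-c)^2}{\mathcal E_w(f)}.$$

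The *conductance* of $H$ is $\Phi(H)=\Phi(w,d)$. Its *relaxation time*, the inverse spectral gap, is $\tau(H)=\tau(w,d)$. For $G$ itself, $w=1$ and $d=k$. A disconnected overlay has $\Phi=0$ and $\tau=\infty$.

The lazy walk mixes in $O(\tau\log(1/\pi_{\min}))$ steps, where $\pi_u\propto d_u$. The conductance used in [1] equals $2\Phi/(1+\Phi)$, so it has the same minimizing cuts.

### C. Key for Conductance: Shrinking Volumes Without Shrinking Cuts

Removal helps by reducing volumes and hurts by reducing cuts. The *ideal values*

$$\Phi^*=\Phi(1,d),\qquad \tau^*=\tau(1,d)$$

account for the first effect alone. Clearly $\Phi(H)\le\Phi^*$ and $\tau(H)\ge\tau^*$. With $\delta=\max_u d_u/k_u\le1$,

$$\Phi^*\ge\Phi(G)/\delta,\qquad \tau^*\le\delta\,\tau(G).\tag{4}$$

Our goal is to make the $d_u$ small while nearly attaining the ideal values.

## III. Main Ideas of Weighted Edge Removal

### A. Technical Challenges: Negative Results

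Zhou et al. prove (1) by dragging one endpoint across the cut. Their argument can be sharpened and given an explicit hypothesis.

**Proposition 1.** *If $\Phi(G)\max\{k_u,k_v\}<1$ and $t_{uv}+2>\lfloor k_u/2\rfloor+\lfloor k_v/2\rfloor$, then the edge $uv$ is not cross-cutting.*

*Proof.* Let $c_u$ count the edges at $u$ in a cut $\partial S$ of minimum conductance. Moving $u$ across gives $|\partial S|+k_u-2c_u\ge|\partial S|-\Phi(G)k_u$. Hence $c_u\le\lfloor k_u/2\rfloor$, and likewise for $v$. If $uv$ were cut, then $c_u+c_v\ge t_{uv}+2$. ∎

The condition on $t_{uv}$ follows from (1) and also covers cases such as $(k_u,k_v,t_{uv})=(3,5,2)$. Still, it allows only two private neighbors in total. Moreover, certificates for single edges cannot be combined.

> **Running Example.** For odd $k$, every clique edge satisfies (1). Deleting all certified edges leaves only the bridge.

Soft weights are not automatically safe either. Appendix B gives, for every $t$, graphs on which the CNARW weights divide the conductance by at least $(t+2)/2-o(1)$.

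### B. Simultaneous Removal by Neighborhood Distance

We argue with flows. Two nodes with almost the same neighbors can share their traffic with those neighbors almost equally. The edge between them then needs to carry only the discrepancy, which is of order $J_{uv}$.

Call an overlay *admissible* if $w$ is the restriction to $E$ of a pseudometric on $V$ and $\min\{1,J_{uv}/\epsilon\}\le w_{uv}\le1$ on every edge. The overlay (2) is admissible. In any admissible overlay, $d_u>0$, and $w_{uv}<1$ implies $J_{uv}\le\epsilon w_{uv}$.

**Theorem 1 [Weighted Removal Criterion].** *Let $H$ be admissible.*

*(a) Every cut $\partial S$ of minimum conductance in $G$ satisfies*
$$w(\partial S)\ge\big(1-21\epsilon-4\Phi(G)\big)|\partial S|.$$

*(b) The conductance of the overlay satisfies*
$$\frac1{\Phi^*}\le\frac1{\Phi(H)}\le\frac1{(1-21\epsilon)\Phi^*}+11\le\frac{\delta}{(1-21\epsilon)\Phi(G)}+11.$$

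Part (a) is the counterpart of the theorem of Zhou et al. It shows that edges with $J_{uv}\le\epsilon/2$ make up at most a $42\epsilon+8\Phi(G)$ fraction of any optimal cut. Part (b) shows that no new bottleneck appears.

The proof uses two lemmas. The first controls the effect of averaging over neighborhoods.

**Lemma 1.** *For admissible $H$, any $f:V\to\mathbb R$ and $p\in\{1,2\}$,*
$$\sum_ud_u|f_u-(Qf)_u|^p\le C_p\sum_{xy\in E}w_{xy}|f_x-f_y|^p,\qquad C_1=7,\quad C_2=11.$$

*Proof.* Write $D_{xy}=|f_x-f_y|^p$ and $W=\sum_{xy\in E}w_{xy}D_{xy}$. By Jensen's inequality, the left side is at most
$$\sum_u\frac1{n_u}\sum_{x,y\in N(u)}w_{uy}D_{ux}.$$
There are three kinds of terms.

1. If $w_{ux}=1$ or $y=x$, then $w_{uy}D_{ux}\le w_{ux}D_{ux}$.
2. If $w_{ux}<1$ and $y\in N(x)$, the triangle inequality gives $w_{uy}\le w_{ux}+\min\{w_{uy},w_{xy}\}$. Thus
$$w_{uy}D_{ux}\le w_{ux}D_{ux}+2^{p-1}(w_{uy}D_{uy}+w_{xy}D_{xy}).$$
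3. If $w_{ux}<1$ and $y\notin N[x]$, then (3) leaves at most $\epsilon w_{ux}n_u$ choices of $y$. These terms contribute at most $2\epsilon W$.

With the factors $1/n_u$, the terms $w_{ux}D_{ux}$ from cases 1 and 2 sum to at most $2W$. So do the terms $w_{uy}D_{uy}$. In case 2, an ordered pair $(x,y)$ occurs with at most $k_x$ nodes $u$, each having $n_u\ge(1-\epsilon)n_x$. Hence the terms $w_{xy}D_{xy}$ sum to at most $2W/(1-\epsilon)$. The total is at most $\big(2+2\epsilon+2^p(1+\frac1{1-\epsilon})\big)W\le C_pW$. ∎

A *flow* is an antisymmetric function $\theta$ on oriented edges. It *routes* $\nu:V\to\mathbb R$ if $\sum_{x\in N(u)}\theta_{ux}=\nu_u$ for all $u$. Its *load* on $uv$ is $|\theta_{uv}|$.

**Lemma 2.** *Let $H$ be admissible, and let $\nu_u=\sum_{x\in N[u]}z_x$ with all $|z_x|\le1/2$. If $\nu$ can be routed with all loads at most 1, then it can be routed with load at most $w_{uv}/(1-21\epsilon)$ on each edge $uv$.*

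*Proof.* Among flows routing $\nu$ with loads at most 1, let $\theta$ minimize $\frac12\sum_e\theta_e^2$. The constraints are linear, so Lagrange multipliers $\phi_u$ exist for the conservation equations. They give
$$\theta_{uv}=\psi(\phi_u-\phi_v),\qquad \psi(s)=\max\{-1,\min\{1,s\}\}.$$
Call $uv$ *overloaded* if $|\theta_{uv}|>w_{uv}$. In that case $w_{uv}<1$, so $J_{uv}\le\epsilon|\theta_{uv}|\le\epsilon$.

*Step 1: few common neighbors have a potential near an overloaded edge.* Fix an overloaded edge $uv$ with $\phi_u>\phi_v$. Put
$$\hat n=\max\{n_u,n_v\},\quad I=N[u]\cap N[v],\quad s_x=\min\{1,\operatorname{dist}(\phi_x,[\phi_v,\phi_u])\}.$$
Conservation at $u$ reads $\sum_{x\in N[u]}(\psi(\phi_u-\phi_x)-z_x)=0$. Subtracting the same equation at $v$ and using (3),
$$\sum_{x\in I}\big(\psi(\phi_u-\phi_x)-\psi(\phi_v-\phi_x)\big)\le\tfrac32|N[u]\triangle N[v]|\le3\epsilon\theta_{uv}\hat n.$$
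Each summand is the length of $[\phi_v,\phi_u]\cap[\phi_x-1,\phi_x+1]$. This is at least $\min\{\phi_u-\phi_v,1-s_x\}\ge\theta_{uv}(1-s_x)$. Therefore
$$\sum_{x\in I}(1-s_x)\le3\epsilon\hat n.\tag{5}$$

*Step 2: each node meets few overloaded edges.* By (3) and (5), each of $N[u]$ and $N[v]$ has at most $4\epsilon\hat n$ nodes with potential in $[\phi_v,\phi_u]$. Also $\hat n\le\min\{n_u,n_v\}/(1-\epsilon)$.

For a node $y$, consider its overloaded edges to nodes of lower potential, and apply this bound to the one reaching the lowest potential. Its interval contains the potentials of all their endpoints. Do the same for the overloaded edges going upward. Thus $y$ meets at most $\gamma n_y$ overloaded edges, where $\gamma=8\epsilon/(1-\epsilon)$.

*Step 3: rerouting.* For the overloaded edge $uv$, let $I'$ consist of those $x\in I\setminus\{u,v\}$ for which neither $ux$ nor $vx$ is overloaded. We have $|I|\ge(1-\epsilon)\hat n$ and $s_u=s_v=0$. So (5) and Step 2 give
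$$\sigma:=\sum_{x\in I'}s_x\ge(1-4\epsilon-2\gamma)\hat n>0.$$
Replace the flow on $uv$ by sending $\theta_{uv}s_x/\sigma$ along $u,x,v$ for each $x\in I'$. Do this for all overloaded edges simultaneously. They now carry no flow.

For $x\in I'$ we have $s_x\le|\theta_{ux}|\le w_{ux}$, and similarly $s_x\le w_{vx}$. Hence a non-overloaded edge $yx$ receives at most $w_{yx}/((1-4\epsilon-2\gamma)n_y)$ from each overloaded edge at $y$, and the symmetric amount from each one at $x$. By Step 2, its final load is at most
$$w_{yx}\Big(1+\frac{2\gamma}{1-4\epsilon-2\gamma}\Big)\le w_{yx}\Big(1+\frac{16\epsilon}{1-21\epsilon}\Big)\le\frac{w_{yx}}{1-21\epsilon}.\qquad∎$$

*Proof of Theorem 1.* Let $m$ be either $k$ or $d$, and take a nonempty $S$ with $m(S)\le m(\bar S)$. Set $\mu_u=m_u$ on $S$ and $\mu_u=-m_u\,m(S)/m(\bar S)$ on $\bar S$. Then $\mu(V)=0$ and $|\mu_u|\le m_u$. For every $X\subseteq V$ it follows that
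$$|\mu(X)|\le\min\{m(X),m(\bar X)\}\le|\partial X|/\Phi(1,m).$$
By the max-flow min-cut theorem, $\mu$ can be routed with loads at most $1/\Phi(1,m)$.

Let $\nu_u=\sum_{x\in N[u]}\mu_x/n_x$. The flow $\theta_{ux}=\mu_x/n_x-\mu_u/n_u$ routes $\nu-\mu$ with loads at most 2. So $\nu$ can be routed with loads at most $\kappa=1/\Phi(1,m)+2$. Since $\kappa\ge2$, Lemma 2 applies to $\nu/\kappa$. The net flow out of $S$ then gives
$$\frac{\kappa\,w(\partial S)}{1-21\epsilon}\ge\nu(S)=\sum_x\mu_x(Q1_S)_x\ge m(S)-\sum_xm_x|1_S(x)-(Q1_S)_x|.\tag{6}$$

For (a), take $m=k$ and an optimal $S$. The last sum in (6) is at most $2|\partial S|$, and $k(S)=|\partial S|/\Phi(G)$. Hence
$$\frac{w(\partial S)}{|\partial S|}\ge(1-21\epsilon)\frac{1-2\Phi(G)}{1+2\Phi(G)}\ge1-21\epsilon-4\Phi(G).$$

For (b), take $m=d$. By Lemma 1, the last sum in (6) is at most $7w(\partial S)$. Thus
$$d(S)\le\Big(\frac{1/\Phi^*+2}{1-21\epsilon}+7\Big)w(\partial S).$$
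Since $2/(1-21\epsilon)\le4$, this proves the middle inequality. The other two were noted in Section II-C. ∎

Passing from conductance to relaxation time by Cheeger's inequality would lose a square. A direct argument avoids this loss. It is given in the Appendix, together with the proofs of the remaining theorems and the corollary.

**Theorem 2.** *For admissible $H$,*
$$\tau^*\le\tau(H)\le(1+5\epsilon)\tau^*+13/\epsilon\le(1+5\epsilon)\,\delta\,\tau(G)+13/\epsilon.$$

Fractional weights can be replaced by actual deletions.

**Corollary 1.** *Let $\Lambda=36\epsilon^{-2}\ln n$. The overlay $H$ with*
$$w_{uv}=\min\Big\{1,\ \Lambda\Big(1-\frac{t_{uv}}{\max\{k_u,k_v\}}\Big)\Big\}$$
*is admissible. Keep each edge independently with probability $w_{uv}$. With probability at least $1-2/n^2$, the resulting unweighted subgraph has conductance and relaxation time within a factor $(1+\epsilon)/(1-\epsilon)$ of those of $H$.*

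> **Running Example.** Let $k\ge1/\epsilon$. Rule (2) gives weight 1 to the bridge, $1/(\epsilon(k+1))$ to the edges touching it, and 0 to the rest. The conductance rises from $\Theta(k^{-2})$ to more than $\epsilon/3$.

### C. Tightness of the Criterion

Up to relabeling, two adjacent neighbor lists reveal only $t_{uv}$ and the unordered pair of degrees. A *two-list rule* $r$ maps these data to a weight in $[0,1]$. To fix the scale, we require weight 1 when $t_{uv}=0$. Write $G^r$ for the resulting overlay.

The rule is *$\eta$-safe* if there is a constant $A$ such that $\tau(G^r)\le(1+\eta)\tau(G)+A$ for all $G$. By Theorem 2, rule (2) is $5\epsilon$-safe.

**Theorem 3.** *Let $r$ be any $5\epsilon$-safe two-list rule. On every graph $G$, the overlay $H$ defined by (2) satisfies $r_{uv}\ge w_{uv}/17$ on every edge, and*
$$\Phi(G^r)\le45\,\Phi(H),\qquad \tau(H)\le82\,\tau(G^r).$$

In particular, some multiplicative slack is needed for substantial thinning. A $0$-safe rule is $5\epsilon$-safe for every $\epsilon$, so it keeps weight at least $1/17$ whenever $N[u]\ne N[v]$.

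### D. Extension

By Theorem 3, two lists do not permit substantial thinning when, say, half of the neighbors are private. More information overcomes this. Fix $\ell\ge1$ and define
$$h(u,v)=\|Q^\ell_u-Q^\ell_v\|_{TV},\qquad \lambda_j(u)=\sum_xQ^j(u,x)h(u,x),\qquad \alpha=\lambda_\ell+\frac1\ell\sum_{j=0}^{\ell-1}\lambda_j.$$
Thus $\alpha_u$ is small when a short walk from $u$ mostly meets nodes whose $\ell$-step distributions resemble that of $u$. Set
$$w_{uv}=\min\Big\{1,\ \frac\ell\epsilon\big(h(u,v)+\alpha_u+\alpha_v\big)\Big\}.\tag{7}$$
This weight is determined by the neighbor lists within distance $2\ell$ of the edge.

**Theorem 4.** *On every graph $G$, the overlay (7) and its ideal values satisfy*
$$\tau(H)\le(1+5\epsilon)\tau^*+45\ell^2/\epsilon,\qquad \frac1{\Phi(H)}\le121\,\ell\Big(\frac1{\Phi^*}+1\Big).$$

We do not claim that (7) is optimal for its radius.

## IV. Algorithm

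### A. Algorithm Implementation

One step of the walk on the overlay (2), from node $u$, is as follows.

1. Choose $v\in N(u)$ uniformly, and query it unless it is cached.
2. Compute $w_{uv}$ from the two lists.
3. Move to $v$ with probability $w_{uv}$. Otherwise return to line 1.

As in MTO-Sampler, each proposal costs at most one query, even if it is rejected. The overlay does not depend on the order of exploration, so the walk is a reversible Markov chain with $\pi_u\propto d_u$.

The number $Y$ of proposals made at $u$ has mean $k_u/d_u$. Thus $Y/k_u$ is an unbiased estimate of the importance weight $1/d_u$ needed to estimate averages over users.

### B. Theoretical Model Analysis

**Near-clique communities.** Suppose $V$ is partitioned into groups of size at least $k$. Each node misses at most $s$ members of its group and has at most $s$ neighbors outside it, where $1\le s\le k/3$.

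Within a group, $J_{uv}\le2s/n_u$. So rule (2) gives $d_u\le s+2s/\epsilon$ and $\delta=O(s/(\epsilon k))$. For fixed $\epsilon$, Theorems 1 and 2 yield
$$\Phi(H)=\Omega\big(\min\{1,\tfrac ks\Phi(G)\}\big),\qquad \tau(H)=O\big(1+\tfrac sk\tau(G)\big).$$

For instance, let the groups be $k$-cliques in which every node has two outside neighbors, none shared with a clique-mate. No edge satisfies (1). Here $\Phi(G)=O(1/k)$, so our rule gains a factor $\Omega(k)$ in both measures.

**Rapidly mixing communities.** Now suppose each node $u$ has at most $\beta n_u$ neighbors outside its group. Suppose also that, for the chain $Q$ of the subgraph induced by a group, any two $\ell$-step distributions are within total variation distance $\beta$.

A walk on $G$ can be coupled with the walk on its group, with failure probability at most $\beta$ per step. Hence $h\le3\ell\beta$ within a group, $\lambda_j\le4\ell\beta$ for $j\le\ell$, and $\alpha\le8\ell\beta$. Rule (7) therefore has $\delta\le24\ell^2\beta/\epsilon$. For fixed $\epsilon$, Theorem 4 gives
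$$\tau(H)=O\big(\ell^2(1+\beta\,\tau(G))\big).$$
If all neighborhood distances within each induced group are at most $2/3$, then $\ell=\lceil\log_{3/2}(1/\beta)\rceil$ suffices.

## V. Related Work

**Rewiring for sampling.** The problem, the overlay viewpoint and the dragging argument come from Zhou et al. [1]. Accepting a proposal with a probability that decreases with the number of common neighbors is due to Li et al. [2]. Other work uses the history of the walk [3], explores a core of the network first [4], or proves query lower bounds [5].

**Reweighting with global knowledge.** Boyd, Diaconis and Xiao [6] optimize transition probabilities on a known graph. Olesker-Taylor and Zanetti [7] obtain fast, nearly uniform chains from a weighted spanning tree. Their weighting of the dumbbell resembles our running example.

**Distances between neighborhoods.** Jost and Liu [8] bound Ollivier curvature by $t_{uv}/\max\{k_u,k_v\}$. Distances between short walks have been used to detect communities [9, 10]. Complete graphs weighted by a metric have a constant spectral gap [11], and Lemma 1 is a local statement in the same spirit.

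**Sparsification.** Sampling edges by effective resistance [12] or by common neighbors [13], and then scaling up the survivors, approximately preserves the original conductance. Corollary 1 uses the concentration argument of [12].

## VI. Conclusions

Two neighbor lists justify reducing an edge's weight to the order of the fraction of neighbors that its endpoints do not share. Doing so on all edges turns the volume saved into conductance and spectral gap with little loss. Among equally safe two-list rules, this is optimal on every graph up to absolute constants. Finding the optimal rule for each larger radius remains open.

## References

[1] Z. Zhou, N. Zhang, Z. Gong, G. Das. Faster random walks by rewiring online social networks on-the-fly. arXiv:1211.5184 (whose numbering we use); ICDE 2013; *ACM TODS*, 2016.

[2] Y. Li, Z. Wu, S. Lin, H. Xie, M. Lv, Y. Xu, J. C. S. Lui. Walking with perception: Efficient random walk sampling via common neighbor awareness. ICDE 2019.

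[3] Z. Zhou, N. Zhang, G. Das. Leveraging history for faster sampling of online social networks. arXiv:1505.00079.

[4] O. Ben-Eliezer, T. Eden, J. Oren, D. Fotakis. Sampling multiple nodes in large networks: Beyond random walks. arXiv:2110.13324.

[5] F. Chierichetti, S. Haddadan. On the complexity of sampling vertices uniformly from a graph. arXiv:1710.08815.

[6] S. Boyd, P. Diaconis, L. Xiao. Fastest mixing Markov chain on a graph. *SIAM Review*, 2004.

[7] S. Olesker-Taylor, L. Zanetti. Geometric bounds on the fastest mixing Markov chain. arXiv:2111.05816.

[8] J. Jost, S. Liu. Ollivier's Ricci curvature, local clustering and curvature dimension inequalities on graphs. arXiv:1103.4037.

[9] D. Harel, Y. Koren. On clustering using random walks. FSTTCS 2001.

[10] P. Pons, M. Latapy. Computing communities in large networks using random walks. *J. Graph Algorithms Appl.*, 2006.

[11] J. Byrne, J. Johnston, C. Schildkraut, M. Tait. Expansion in distance matrices. arXiv:2503.10895.

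[12] D. Spielman, N. Srivastava. Graph sparsification by effective resistances. *SIAM J. Comput.*, 2011.

[13] C. M. Le. Edge sampling using network local information. arXiv:1710.04772.

[14] T. Nishiyama. Lower bounds for the total variation distance given means and variances of distributions. arXiv:2212.05820.

[15] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

## Appendix

### A. Proof of Theorem 2

We use the following inequality [14, Theorem 1]. If two distributions on $\mathbb R$ have total variation distance $h$, means $g_1,g_2$ and standard deviations $\sigma_1,\sigma_2$, then
$$(1-h)(g_1-g_2)^2\le h(\sigma_1+\sigma_2)^2.\tag{8}$$

**Lemma 3.** *Let $h(u,v)=\|Q_u^\ell-Q_v^\ell\|_{TV}$. Suppose an overlay has all $d_u>0$ and $w_{uv}\ge\min\{1,\ell h(u,v)/\epsilon\}$ on every edge. Suppose also that $\sum_ud_u(f_u-(Q^\ell f)_u)^2\le B\,\mathcal E_w(f)$ for all $f$. Then*
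$$\tau(H)\le\Big(\sqrt{(1+4\epsilon)\tau^*}+\sqrt B\Big)^2\le(1+5\epsilon)\tau^*+(5+1/\epsilon)B.$$

*Proof.* The matrix $Q$ is self-adjoint for $\langle f,g\rangle=\sum_un_uf_ug_u$, with spectrum in $[-1,1]$. The Dirichlet form of $G$ is
$$\mathcal E(f,g)=\sum_{uv\in E}(f_u-f_v)(g_u-g_v)=\langle f,(I-Q)g\rangle.$$
Write $\mathcal E(f)=\mathcal E(f,f)$.

Take $f$ with $\sum_ud_uf_u=0$ and $\sum_ud_uf_u^2=1$. Since $G$ is connected, there is $\phi$ with $\mathcal E(\phi,y)=\sum_ud_uf_uy_u$ for all $y:V\to\mathbb R$. Taking $y=\phi-c$ with the best constant $c$, Cauchy–Schwarz gives $\mathcal E(\phi)\le\sqrt{\tau^*\mathcal E(\phi)}$. So $\mathcal E(\phi)\le\tau^*$.

Let $g=Q^\ell\phi$, and let $\sigma_u^2$ be the variance of $\phi$ under $Q^\ell_u$. The spectral theorem gives $\mathcal E(g)\le\mathcal E(\phi)$. Since $1-x^{2\ell}\le2\ell(1-x)$ on $[-1,1]$, it also gives
$$\sum_un_u\sigma_u^2=\langle\phi,(I-Q^{2\ell})\phi\rangle\le2\ell\,\mathcal E(\phi).$$

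On an edge with $h=0$ we have $g_u=g_v$. On any other edge, $1/w_{uv}\le1+\frac\epsilon\ell\cdot\frac{1-h}h$. By (8),
$$\sum_{uv\in E:\,h(u,v)>0}\frac{(g_u-g_v)^2}{w_{uv}}\le\mathcal E(g)+\frac{2\epsilon}\ell\sum_uk_u\sigma_u^2\le(1+4\epsilon)\tau^*.$$
Now $\sum_ud_uf_u(Q^\ell f)_u=\mathcal E(\phi,Q^\ell f)=\mathcal E(g,f)$. Applying Cauchy–Schwarz to both terms below,
$$1=\mathcal E(g,f)+\sum_ud_uf_u\big(f_u-(Q^\ell f)_u\big)\le\Big(\sqrt{(1+4\epsilon)\tau^*}+\sqrt B\Big)\sqrt{\mathcal E_w(f)}.$$
This proves the first bound. The second follows from $(x+y)^2\le(1+c)x^2+(1+1/c)y^2$ with $c=\epsilon/(1+4\epsilon)$. ∎

For an admissible overlay, Lemma 1 lets us take $\ell=1$ and $B=11$. Since $11(5+1/\epsilon)\le13/\epsilon$, Theorem 2 follows using (4). ∎

### B. Proof of Theorem 3

**The test graphs.** Fix a clique with some pendant edges, each labeled *left* or *right*, with both labels used. Take a left and a right copy of $K_{M,M}$. Attach the pendant edges to distinct nodes on one side of the corresponding copy, and call the result $G_M$.

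Only clique edges lie in triangles. So a two-list rule changes only those edges, by weights independent of $M$. A safe rule must leave the overlay connected.

Let $R$ be the effective resistance between the two copies when each is contracted to a node. We claim that, for fixed weights giving a connected overlay,
$$\tau=(1+o(1))RM^2\qquad(M\to\infty).\tag{9}$$

The voltage equal to 0 on one copy and 1 on the other has energy $1/R$. Each copy has volume at least $2M^2$, so $\tau\ge RM^2$.

Conversely, let $f$ have energy 1. The second Laplacian eigenvalue of $K_{M,M}$ is $M$, so on each copy $f$ is within $M^{-1/2}$ of its mean. Replacing $f$ by these means gives energy at most $1+o(1)$ on the contracted network. The means therefore differ by at most $(1+o(1))\sqrt R$. Center $f$ at their midpoint. The $4M$ nodes of the copies have degree at most $M+1$ and contribute at most $(1+o(1))RM^2$ to the numerator of $\tau$. The clique contributes $O(1)$. This proves (9).

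Consequently, an $\eta$-safe rule increases $R$ by a factor of at most $1+\eta$.

**The bound on each edge.** Put $\eta=5\epsilon\le5/42$. Consider an edge with $t$ common neighbors whose endpoints have $a\le b$ private neighbors. Let $r$ be its weight under the safe rule and $w$ its weight under (2).

If $t=0$ then $r=1$, and if $b=0$ then $w=0$. So assume $t,b\ge1$. Then
$$1/J=1+(t+2)/b,\qquad 1/w=\max\{1,\epsilon/J\}.$$

*Case $a\ge1$.* Use the clique $U\cup\{v\}$ with $|U|=t+1$. Give each node of $U$ exactly $a$ left edges, and give $v$ exactly $b$ right edges. Every edge from $U$ to $v$ has the prescribed data and so receives weight $r$. By symmetry, no current flows inside $U$, and
$$R=\frac1{a(t+1)}+\frac1{r(t+1)}+\frac1b.$$
Comparing with $r=1$ gives $1/r-1\le\eta\,(1/a+1+(t+1)/b)\le\eta(1+1/J)$. Hence $1/r\le7/w$.

*Case $a=0$.* Use the clique $U\cup\{x,v\}$ with $|U|=t$. Give $x$ exactly $L$ left edges and $v$ exactly $b$ right edges. Again every edge from $U$ to $v$ receives weight $r$.

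The original resistance is $1/L+2/(t+2)+1/b$. Raising all other overlay weights to 1 can only decrease resistance. So the overlay has resistance at least $1/L+1/(1+t\rho)+1/b$, where $\rho=r/(1+r)$. Applying safety for each fixed $L$ and letting $L\to\infty$,
$$\frac1{1+t\rho}\le X:=\frac{2(1+\eta)}{t+2}+\frac\eta b.$$
Here $(t+2)(1-X)\ge t-\eta(t+4)\ge(1-5\eta)t>0$. Therefore
$$1+\frac1r=\frac1\rho\le\frac{tX}{1-X}\le\frac{(t+2)X}{1-5\eta}=\frac{2+\eta+\eta/J}{1-5\eta}.$$
Since $1/(1-5\eta)\le2.5$, we obtain $1/r\le4.3+12.5\,\epsilon/J\le17/w$.

**The bounds on each graph.** We have shown $w/17\le r\le1$ on every edge of every graph. Thus $\Phi(G^r)\le17\Phi^*$ and $\tau^*\le17\tau(G^r)$, where the ideal values are those of $H$. Every overlay has conductance at most 1 and relaxation time at least $1/2$. Theorem 1 and Lemma 3 now give
$$\frac1{\Phi(H)}\le\frac2{\Phi^*}+11\le\frac{45}{\Phi(G^r)},\qquad
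\tau(H)\le\Big(\sqrt{17(1+4\epsilon)}+\sqrt{22}\Big)^2\tau(G^r)\le82\,\tau(G^r).\qquad∎$$

**Conductance alone, and CNARW.** In the case $a\ge1$, the smallest cut separating the two copies has $\min\{t+1,b\}$ edges. A cut splitting a copy has at least $M$ edges. A cut with both copies on one side has bounded volume on the other. Hence $\Phi(G_M)\sim\min\{t+1,b\}/(2M^2)$, while $\Phi(G_M^r)\le r(t+1)/(2M^2)$.

So a rule that never loses more than a factor $C$ in conductance must have $r\ge J/C$ whenever $a\ge1$. For $a=1$ and $b=t+1$, CNARW has $r=2/(t+2)$. This gives the loss stated in Section III-A.

### C. Proof of Corollary 1

The quantity $1-|N(u)\cap N(v)|/\max\{k_u,k_v\}$ is the total variation distance between the uniform distributions on $N(u)$ and $N(v)$. It is therefore a pseudometric. On edges it is at least $J_{uv}$, so $H$ is admissible.

Suppose $w_{uv}<1$, and let $k=\max\{k_u,k_v\}$. Every edge at $u$ or $v$ has weight at least $\min\{1,\Lambda/k\}$, so $\Lambda<k$. Also $t_{uv}>(1-1/\Lambda)k\ge k/2$. The paths through common neighbors then show that the effective resistance between $u$ and $v$ in $H$ is at most $4/\Lambda$.

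We use the matrix Chernoff bound [15]. If independent positive semidefinite matrices of dimension at most $n$ have norm at most $\rho$ and expected sum $I$, then their sum has all eigenvalues in $[1-\epsilon,1+\epsilon]$, except with probability $2ne^{-\epsilon^2/(3\rho)}$.

Let $L_H$ be the Laplacian of $H$, let $L_e$ be that of the single edge $e$, and let $\xi_e$ indicate that $e$ is kept. Apply the bound to $\xi_eL_H^{-1/2}L_eL_H^{-1/2}$ on the space orthogonal to the constants. The norm of such a term is at most the effective resistance of $e$. Terms with $w_e=1$ are deterministic and can be split into small pieces. So we may take $\rho=4/\Lambda$, and the failure probability is at most $2/n^2$.

Outside this event, the Dirichlet form is preserved within $1\pm\epsilon$. Hence so are all cuts and all degrees, which proves the corollary. ∎

### D. Proof of Theorem 4

First, $\alpha_u>0$ for every $u$. Otherwise $\lambda_\ell(u)=0$, so all nodes in the $\ell$-ball around $u$ have the same row of $Q^\ell$, and in particular the same $\ell$-ball. That ball is then all of $V$, so $Q^\ell$ has rank one. As $Q$ is diagonalizable, it too has rank one, and $G$ is complete, a contradiction. Thus all $d_u>0$.

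We next show that
$$Q^s\lambda_j\le\lambda_s+\lambda_{s+j},\qquad \lambda_{j+\ell}\le\lambda_j+\lambda_\ell.\tag{10}$$
The first bound is the triangle inequality for $h$ at times $0$, $s$ and $s+j$ of a walk. For the second, convexity gives $\|Q_u^{j+\ell}-Q_u^\ell\|_{TV}\le\lambda_j(u)$, and $h(u,\cdot)$ takes values in $[0,1]$.

Let $A=\frac1\ell\sum_{s=0}^{\ell-1}Q^s$. By the second bound in (10), the average of $\ell$ consecutive $\lambda_s$ with indices below $3\ell$ is at most $2\alpha$. The first bound then gives $AQ^i\lambda_j\le4\alpha$ for $i\in\{0,1\}$ and $j\le\ell$. Hence $AQ^i\alpha\le8\alpha$.

Put $q_u=d_u/n_u$. Then $q\le1$ and $q\le\frac\ell\epsilon(\lambda_1+\alpha+Q\alpha)$. So for every edge $xy$,
$$(Aq)_x\le\min\{1,20\ell\alpha_x/\epsilon\}\le20w_{xy}.$$
Reversibility gives $\sum_ud_uQ^s(u,x)=n_x(Q^sq)_x$. Telescoping along an $\ell$-step walk and using Jensen's inequality, we get for $p\in\{1,2\}$
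$$\sum_ud_u|f_u-(Q^\ell f)_u|^p\le\ell^p\sum_x(Aq)_x\sum_{y\in N(x)}|f_x-f_y|^p\le40\ell^p\sum_{xy\in E}w_{xy}|f_x-f_y|^p.\tag{11}$$
Lemma 3 with $B=40\ell^2$ now proves the bound on $\tau(H)$.

For conductance, take a nonempty $S$ with $d(S)\le d(\bar S)$. Let $g=Q^\ell1_S$ and $Z=\{u:|g_u-1_S(u)|>1/3\}$. By (11), $d(Z)\le120\ell\,w(\partial S)$.

Choose $c$ uniformly in $(1/3,2/3)$, and let $T=\{u:g_u>c\}$. Then $T\triangle S\subseteq Z$. An edge can lie in $\partial T$ only if it lies in $\partial S$ or touches $Z$, and it does so with probability at most $\min\{1,3h(u,v)\}\le w_{uv}$. Therefore
$$\Phi^*\big(d(S)-d(Z)\big)\le\mathbb E|\partial T|\le w(\partial S)+d(Z).$$
Substituting the bound on $d(Z)$ gives $d(S)\le121\ell\,(1/\Phi^*+1)\,w(\partial S)$. ∎
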